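# Unbounded Adaptive Step Sizes Locally Minimize Every Lipschitz Subanalytic Function in $O((\log\log 1/\varepsilon)^{2d+2})$ Oracle Calls

Claude

*Autonomous unpublished manuscript*

**Abstract.** With bounded adaptive step sizes, momentum methods converge at a rate governed by the Kurdyka–Łojasiewicz (KŁ) exponent, which is only polynomial at degenerate minimizers. We show that this limitation disappears when the coordinatewise step sizes may take any nonnegative value. We give one explicit step size rule that applies to every locally Lipschitz subanalytic function on $\mathbb R^d$. In a small enough cube around any local minimizer, its best iterate reaches accuracy $\varepsilon$ after $O((\log\log 1/\varepsilon)^{2d+2})$ evaluations of the function and of a subgradient. The function may be nonsmooth and nonconvex, its minimizers may be degenerate and non-isolated, and its minimal value is unknown. For coercive functions, a version with restarts and dense sampling converges to a global minimizer, R-superlinearly in the number of evaluations. We also show that no deterministic method can do with fewer than order $\log\log 1/\varepsilon$ evaluations on all analytic functions. The upper bounds assume exact evaluations and exact arithmetic, and their constants depend on the function.

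**Keywords:** Nonconvex optimization, Adaptive step sizes, Kurdyka–Łojasiewicz inequality, Oracle complexity.

## 1. Introduction

We are interested in the asymptotic cost of minimizing a function $f:\mathbb R^d\to\mathbb R$ from first order information. In the absence of convexity, the usual answer comes from the KŁ inequality. Barakat and Bianchi (2020) brought this tool to adaptive methods. For a momentum algorithm with bounded coordinatewise step sizes, such as a clipped version of Adam, they obtained the rate $O(n^{-1/(1-2\theta)})$ when the KŁ exponent is $\theta<1/2$.

As they point out, gradient descent has the same rate. Their analysis therefore leaves open whether adaptivity can do better, and whether the exponent $\theta$ measures a difficulty of the problem or only of the method. Faster methods are known for special kinds of minimizers (see Section 3). We answer the question in fixed dimension for all locally Lipschitz subanalytic functions. This class contains analytic functions, locally Lipschitz semialgebraic functions, and the training losses of the usual neural networks.

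**Contributions.**

- We construct a coordinatewise step size rule with the following guarantee. In any small enough cube containing a given point $\bar x$, it finds a value at most $f(\bar x)+\varepsilon$ with $O((\log\log 1/\varepsilon)^{2d+2})$ exact oracle calls. The number of iterations obeys the same bound without momentum, and is larger by a factor $O(\log 1/\varepsilon)$ with momentum.
- For coercive $f$, we add restarts and dense sampling. The resulting method needs no information about $f$. After $n$ oracle calls, its output is at distance $O(\exp(-\exp(cn^{1/(2d+4)})))$ from a fixed global minimizer, with constants depending on $f$ and on the initial point.
- We prove that the double logarithm is necessary for deterministic methods, and that bounded step sizes cannot improve on the KŁ rate in general.

To our knowledge, no first order method was previously known to converge even linearly on this whole class. These are complexity results: the rule is not Adam's, and we do not propose it as a practical optimizer.

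Section 2 describes the algorithm and Section 3 discusses earlier work. Section 4 contains the local result. Section 5 contains the global result and the lower bounds. Proofs are in the Appendix.

## 2. A Momentum Algorithm with Unbounded Adaptive Step Size

**Notations.** Products, quotients, positive parts and inequalities of vectors are coordinatewise, and $\|\cdot\|$ is the sup norm. A *cube* is a closed ball of positive radius for this norm. *Definable* means globally subanalytic. Semialgebraic sets and bounded subanalytic sets are definable.

**Assumption 1.** The function $f$ is locally Lipschitz. The map $D:\mathbb R^d\rightrightarrows\mathbb R^d$ is locally bounded and has nonempty values. Moreover:

1. the graphs of $f$ and $D$ over any cube are definable;
2. for every $C^1$ curve $x(\cdot)$ and almost every $t$, one has $\frac{d}{dt}f(x(t))=\langle g,\dot x(t)\rangle$ for all $g\in D(x(t))$.

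For locally Lipschitz subanalytic $f$, one can take for $D$ the Clarke subdifferential (Bolte et al., 2007; Davis et al., 2020). Backpropagation through such functions is also covered (Bolte and Pauwels, 2021). An *oracle call* at $x$ returns $f(x)$ and $g(x)$, where $g$ is an arbitrary fixed selection of $D$.

For $b\in(0,1]$ and $p_0=0$, we use the recursion studied by Barakat and Bianchi:

$$
p_{n+1}=p_n+b\,(g(x_n)-p_n),\qquad x_{n+1}=x_n-a_{n+1}p_{n+1}. \tag{1}
$$

We only require $a_{n+1}\in[0,\infty)^d$. Their lower bound, upper bound and growth condition on the step size are all dropped. An iteration that does not move the iterate needs no new oracle call.

The inputs of our rule are an integer $s\ge4$ and a cube $Q=\prod_j[u_j,v_j]$ of radius at most $1$ containing $x_0$. Set

$$\varepsilon=2^{-s},\qquad \eta=1/s .$$

The rule steers the iterate towards a target $y\in Q$ and compares $f$ with a trial value $c$, also written $y_{d+1}$. It chooses $y_1,\dots,y_{d+1}$ by nested one-dimensional searches. For $0\le l\le d$, the procedure $S_l$ takes the arguments $(y_{l+1},\dots,y_{d+1})$ and returns a vector $q\in\mathbb R^{d+1}$ and a list of reals $w$.

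**The probe $S_0(y,c)$.** Continue (1) from its current state with

$$
a_{n+1}=\left[\frac{x_n-y}{p_{n+1}}\right]_+ , \tag{2}
$$

where a zero denominator gives a zero step. Thus a coordinate jumps to its target if its momentum allows it, and otherwise stays in place. Stop when $x_{n+1}=x_n$ and $\|p_{n+1}-g(x_n)\|_1\le\varepsilon^3$. Then $x=x_n$ and $p=p_{n+1}$ satisfy $p(y-x)\ge0$.

If $f(x)\le c+\varepsilon$, declare a *hit*: all pending calls are abandoned and control returns to the main loop. Otherwise put $\Phi=f(x)-c+\langle p,y-x\rangle>\varepsilon$ and return

$$
q=\frac{(p,-1)}{\Phi},\qquad w=\frac{\big(f(x)-c,\ p_1(y_1-x_1),\dots,p_d(y_d-x_d)\big)}{\Phi}. \tag{3}
$$

**Shrinking a bracket at level $l\in\{1,\dots,d+1\}$.** To *evaluate* a real $t$ is to call $S_{l-1}(t,y_{l+1},\dots,y_{d+1})$. We label $t$ *low* if this call returns a pair with $q_l<0$. A *bracket* consists of $t^-<t^+$ such that $t^-$ is low and $t^+$ is not. We keep the pairs $(q^\pm,w^\pm)$ returned at its ends and write $\Delta=t^+-t^-$. The bracket is *active* if $\Delta|q_l^-|>\eta$. While it is active, perform the following *round*.

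1. Form the *candidates*
$$
\hat\chi=t^- -\frac{\langle \mathbf n,w^-\rangle}{k\,q^-_l}, \tag{4}
$$
for all integers $1\le k\le s$ and all integer vectors $\mathbf n$ with $\|\mathbf n\|\le s$.
2. Form the grid made of $t^-$, $t^+$, their midpoint, and all points $\hat\chi\pm\varepsilon^2(1+\eta^2)^i$, $i=0,1,2,\dots$, that lie in $(t^-,t^+)$.
3. By binary search on the sorted grid, find two consecutive points that form a bracket. This is the new bracket.

**The search $S_l$, for $1\le l\le d$.** Evaluate $u_l$, and return its pair if $q_l\ge0$. Otherwise evaluate $v_l$, and return its pair if $q_l<0$. Otherwise shrink the bracket $(u_l,v_l)$. Then choose $\mu\in[0,1]$ with $\mu q_l^-+(1-\mu)q_l^+=0$ and return

$$
q=\mu q^-+(1-\mu)q^+,\qquad w=\big(\mu w^-,\ (1-\mu)w^+,\ \mu q_l^-\Delta\big). \tag{5}
$$

**The main loop (level $d+1$).** Every returned pair has $q_{d+1}<0$, so a trial value is low exactly when it produces no hit. Count $t^+=f(x_0)$ as a hit and evaluate $t^-=f(x_0)-1$. If this gives a hit, stop. Otherwise shrink the bracket and stop. The output is the best iterate.

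To understand (4), take $f(x)=|x-\bar x|^m$ with $m\ge 1$ rational, $c=0$ and $b=1$, and suppose that the probe reaches its target $t$. Then $q_1=m/(t-\bar x)$ and $w=(1,0)$, so for large $s$ one candidate equals $\bar x$. The rule guesses multiplicities of this kind. Because of the binary search, the oracle cost is only logarithmic in the number of guesses.

## 3. Related Works

**Rates under the KŁ property.** The classification of rates by the Łojasiewicz exponent is developed in Attouch and Bolte (2009). It was extended to bounded adaptive step sizes by Barakat and Bianchi (2020). Ibragimov and Jentzen (2026) obtain polynomial rates for a broad family of optimizers including Adam. For nonsmooth definable functions, Lai and Song (2025) prove that bounded subgradient sequences with steps of order $1/n$ converge.

**Faster methods at degenerate minimizers.** Davis, Drusvyatskiy and Jiang (2025) show that adaptive steps give nearly linear convergence for smooth functions with fourth order growth; see also Davis and Drusvyatskiy (2026). Bai et al. (2026) establish local linear convergence of Adam on certain degenerate polynomials. Deflation restores the quadratic convergence of Newton's method at isolated singular roots of explicitly given polynomial systems (Leykin et al., 2006).

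**Faster methods for nonsmooth functions.** Davis and Jiang (2024) obtain nearly linear convergence under quadratic growth and a smooth substructure, conditions that hold generically for semialgebraic problems. Charisopoulos and Davis (2024) obtain superlinear convergence for sharp semismooth functions with known optimal value. These two works and Davis, Drusvyatskiy and Jiang (2025) are the closest to ours. Their methods are practical and behave far better with the dimension. Our theorem needs none of their growth or regularity conditions.

**Worst-case complexity.** Uniformly over Lipschitz convex functions, order $d\log(1/\varepsilon)$ calls are needed (Nemirovski and Yudin, 1983). Finding stationary points of smooth nonconvex functions has polynomial cost already in the plane (Vavasis, 1993). In those bounds the hard function may change with $\varepsilon$. Here, as for KŁ rates, it is fixed.

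**Borrowed ideas.** Nested search with combined subgradients is classical in convex optimization in fixed dimension. The normalization in (3) is that of Polyak (1969). Formula (4) extends the correction of Schröder (1870) for multiple roots. Safeguarding such corrections by brackets is familiar in root isolation (Abbott, 2014; Sagraloff, 2012). Lemma 2 uses curve selection in the manner of Milnor (1968). Lemma 3 rests on the preparation theorem of Parusiński (1994) and Lion and Rolin (1997).

## 4. Local Convergence Rate

Throughout this section, Assumption 1 holds and $K$ is a fixed cube. We consider cubes $Q$ of radius at most $1$ that meet $K$. On their union, let $G\ge1$ bound both the Lipschitz constant of $f$ and the $\ell_1$ norms of the elements of $D$.

### 4.1 Records

A run involves more and more points as $s$ grows. However, each output of $S_l$ is built from at most $2^l$ probes. We now describe these data, treating $\varepsilon,\eta\in(0,1]$ as independent real parameters.

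**Definition (Records).** A *$0$-record* at $(y,c)\in Q\times\mathbb R$ is a tuple $(x,f(x),g,p)$ with

$$x\in Q,\quad g\in D(x),\quad \|p-g\|_1\le\varepsilon^3,\quad p(y-x)\ge0,\quad f(x)>c+\varepsilon .$$

Its pair $(q,w)$ is given by (3). For $1\le l\le d$, an *$l$-record* at $(y_{l+1},\dots,y_{d+1})$ is one of the following:

- an $(l-1)$-record at $y_l=u_l$ with $q_l\ge0$;
- an $(l-1)$-record at $y_l=v_l$ with $q_l<0$;
- two $(l-1)$-records at points $t^-<t^+$ of $[u_l,v_l]$, with $q_l^-<0\le q_l^+$ and $\Delta|q_l^-|\le\eta$.

The pair is inherited in the first two cases and given by (5) in the third. We regard $Q$, $\varepsilon$, $\eta$ and the arguments as part of the record.

A record is thus a tree whose *leaves* are $0$-records. Its *shape* specifies which case occurs at each node. There are finitely many shapes, and the records of one shape form a definable subset of a Euclidean space. Every pair returned by $S_l$ is the pair of an $l$-record.

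By (3) and (5), each entry of $w$ has the form $w_k=\kappa_kh_k$. For a *leaf entry*, $h_k$ is $f(x)-c$ or $y_j-x_j$ at some leaf. We call it a *value entry* in the first case. For a *bracket entry*, $h_k$ is the length $\Delta$ of a bracket. Induction on $l$ gives the following facts.

**(W)** The list $w$ has at most $(d+2)2^l-1$ entries. The leaf entries are nonnegative and sum to $1$. The bracket entries are nonpositive and sum to at least $-l\eta$. The coefficients $\kappa_k$ of the value entries are nonnegative and sum to $-q_{d+1}$.

**Lemma 1 (Derivative along a curve of records).** *Consider a $C^1$ curve of $l$-records of one shape. At any point where $\dot u\le0\le\dot v$,*

$$
\sum_{j=l+1}^{d+1}q_j\dot y_j\ \ge\ \sum_k\kappa_k\dot h_k+E,\qquad |E|\le\varepsilon^2\max_{\rm leaves}\|\dot x\|. \tag{6}
$$

*Equality holds if $\dot u=\dot v=0$.*

### 4.2 Correctness and cost

Without convexity, the inner searches may end in different valleys, and (5) then mixes subgradients from unrelated points. The next lemma shows that the mixture is nevertheless a valid local certificate. Call a $d$-record *misleading for $\bar x$* if

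$$\bar x\in Q,\qquad f(x)>f(\bar x)\ \text{at every leaf},\qquad (f(\bar x)-c)\,|q_{d+1}|\le\tfrac12 .$$

**Lemma 2 (Local validity).** *There are $\eta_0>0$ and a definable function $\rho:K\to(0,\frac1{2G}]$ such that, for each $\bar x\in K$, no record with $\eta\le\eta_0$ in a cube of radius less than $\rho(\bar x)$ is misleading for $\bar x$.*

The speed comes from approximate homogeneity. Away from finitely many scales, a definable family is nearly homogeneous, with rational degrees, about one of finitely many centers. For a finite nonempty set $\Sigma\subset(0,\infty)$, put

$$\omega_\Sigma(r)=\max_{\sigma\in\Sigma}\min\{r/\sigma,\ \sigma/r\}\le1 .$$

**Lemma 3 (Approximate homogeneity).** *Let $X\subset\mathbb R^N\times\mathbb R\times\mathbb R^n$ be definable, with points $(\pi,t,\xi)$, and let $\mathcal H$ be a finite family of definable functions on $X$. There are $C,\gamma>0$, a finite set $\mathcal N\subset\mathbb Q$, and for each $\pi$ two sets $\mathcal C_\pi\subset\mathbb R$ and $\Sigma_\pi\subset(0,\infty)$ with at most $C$ elements, with the following property.*

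*Let $P=(\pi,t,\xi)\in X$ with $t\notin\mathcal C_\pi$. There are $\chi\in\mathcal C_\pi$ and a $C^1$ curve in $X$ through $P$, along which $\pi$ is constant and every $h\in\mathcal H$ is $C^1$, such that at $P$, with $\omega=\omega_{\Sigma_\pi}(|t-\chi|)$:*

1. *$\dot t=t-\chi$;*
2. *for each $h\in\mathcal H$, $|\dot h-\nu h|\le C\omega^\gamma|h|$ for some $\nu\in\mathcal N$;*
3. *$|\dot h|\le C\omega^\gamma$ for each $h\in\mathcal H$ that is bounded on $X$.*

It is essential that $\mathcal C_\pi$ and $\Sigma_\pi$ do not depend on $\xi$. In our application, $\xi$ is the outcome of the inner searches, which we do not control.

**Lemma 4 (Number of rounds).** *There is a constant $C$ such that, for all $Q$, all $s\ge4$ and every level, shrinking a bracket takes at most $C\log s$ rounds, each with at most $C\log s$ evaluations.*

Our main result follows from these lemmas.

**Theorem 1.** *Let Assumption 1 hold, let $b\in(0,1]$, and let $K$ be a cube. There are constants $C,s_0$ and a definable function $\rho:K\to(0,1]$ with the following properties. Run the rule of Section 2 with $s\ge4$ on a cube $Q$ of radius $r\le1$ that meets $K$.*

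1. *The iterates stay in $Q$ and the run makes at most $C(\log s)^{2d+2}$ oracle calls. It takes at most $C(\log s)^{2d+2}$ iterations if $b=1$, and at most $Cs(\log s)^{2d+2}$ iterations if $b<1$.*
2. *If $s\ge s_0$, then for every $\bar x\in K\cap Q$ with $r<\rho(\bar x)$,*
$$\min_n f(x_n)\le f(\bar x)+2^{-s}.$$

**Sketch of the proof.** Lemmas 1 and 3 show that one candidate predicts the relevant center with an error that is a power of $\omega$. Consequently $\log(1/\Delta)$ crosses each gap between exceptional scales in $O(\log s)$ rounds. This gives Lemma 4, which we apply at $d+1$ nested levels. If the second assertion failed, the last record of the main loop would be misleading. The details are in Appendix A.

**Comparison to KŁ rates.** The singularity of $f$ affects $C$, $s_0$ and $\rho$, but not the order of the bound. Even when all iterations of a momentum method are counted, the cost is $O(\log(1/\varepsilon)(\log\log1/\varepsilon)^{2d+2})$. The KŁ analysis of bounded steps gives $O(\varepsilon^{-(1-2\theta)})$.

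**Dimension dependence and arithmetic.** The constants are not explicit. Building the grids takes $s^{O(d2^d)}$ arithmetic operations and comparisons on reals. For fixed $d$, this is polynomial in $\log(1/\varepsilon)$.

## 5. Global Convergence Rate and Lower Bounds

Theorem 1 requires a suitable cube. We remove this requirement by allowing restarts. Put $\varepsilon_k=2^{-2^k}$, fix any dense sequence $(o_k)$ in $\mathbb R^d$, and choose an initial point $z_2$. Stage $k\ge2$ is as follows.

1. Set $\bar z_k=o_k$ if $f(o_k)<f(z_k)-1/k$, and $\bar z_k=z_k$ otherwise.
2. For $j=0,\dots,k+1$, restart (1) at $\bar z_k$ and run the rule with $s=2^k$ on the cube of center $\bar z_k$ and radius $\varepsilon_j$. Let $z_{k,j}$ be its output.
3. Set $z_{k+1}=z_{k,j}$ for the largest $j$ such that $f(z_{k,j})\le\min_if(z_{k,i})+\varepsilon_k$.

Let $\hat z_n$ be the last point $z_k$ computed within $n$ oracle calls.

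**Theorem 2.** *Let Assumption 1 hold, let $f$ be coercive, and let $b\in(0,1]$. For every initial point, there are a global minimizer $x_*$ and constants $C,c>0$ such that, for all $n$,*

$$
f(\hat z_n)-f(x_*)+\|\hat z_n-x_*\|\le C\exp\!\big(-\exp(c\,n^{1/(2d+4)})\big).
$$

**Sketch of the proof.** Dense sampling ensures that the values tend to $\min f$, with no rate. Eventually, one of the radii tried at each stage satisfies the condition of Theorem 1. Definability bounds this radius by a power of the current error, and step 3 prefers small radii. See Appendix B.1.

The constants include the time needed to come near the set of global minimizers, on which we make no claim. The theorem concerns the outputs $\hat z_n$. The exploratory iterates need not converge.

The next result is in the spirit of the classical bounds on the order of iterations (Traub and Woźniakowski, 1980). With Theorem 2, it shows that the asymptotic deterministic oracle complexity of the class lies between two powers of $\log\log(1/\varepsilon)$.

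**Proposition 1.** *There is an absolute constant $A$ with the following property. For every deterministic method that queries $f$ and $f'$ at points $x_0,x_1,\dots$, there is an analytic $f:\mathbb R\to\mathbb R$ with $\frac12\le f''\le\frac32$ whose minimizer satisfies $|x_n-x_*|\ge2^{-A4^n}$ for all $n$.*

### 5.1 Toy problem: bounded steps on $f(x)=x^{2m}$

For an integer $m\ge2$, this function has KŁ exponent $\theta=1/(2m)$. It shows that the upper bound on the step size has to be dropped, however the steps are chosen.

**Proposition 2.** *Let $f(x)=x^{2m}$, $b\in(0,1]$ and $a_{\sup}>0$. For every sufficiently small $x_0>0$, there is $c>0$ such that any run of (1) with $0\le a_n\le a_{\sup}$ satisfies $f(x_n)\ge c\,n^{-1/(1-2\theta)}$ for all $n\ge1$.*

## 6. Conclusion

In fixed dimension and with an exact oracle, the KŁ exponent does not determine the asymptotic difficulty of minimizing a Lipschitz subanalytic function. Unrestricted coordinatewise step sizes reduce the local oracle cost to a power of $\log\log(1/\varepsilon)$. We do not know whether this power must grow with $d$. We also do not know what can be achieved under the growth condition $a_{n+1}\le a_n/\alpha$ satisfied by Adam.

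## Appendix A. Local Convergence Rate

### A.1 Tools from subanalytic geometry

We use the following standard facts (van den Dries and Miller, 1996).

- Sets defined by first order formulas from definable sets are definable.
- Definable subsets of $\mathbb R$ are finite unions of points and intervals.
- A definable family of nonempty sets has a definable selection.
- Near $0^+$, a definable function $h$ of one variable is either identically zero, or is analytic with $h(r)\sim ar^\alpha$ and $rh'(r)/h(r)\to\alpha$, where $a\ne0$ and $\alpha\in\mathbb Q$. We call $\alpha$ its *order*.

**Preparation theorem** (Parusiński, 1994; Lion and Rolin, 1997; see also Cluckers and Miller, 2011). *Let $\mathcal H$ be a finite family of definable functions on a definable set $X$ with points $(\zeta,\tau)$, $\tau\in\mathbb R$. Then $X$ has a finite partition into definable graphs $\{\zeta\in B,\ \tau=\phi(\zeta)\}$ and bands $\{\zeta\in B,\ \phi_1(\zeta)<\tau<\phi_2(\zeta)\}$, where $\phi_1<\phi_2$ and each may be identically infinite. On each band there is a definable $\psi(\zeta)$ such that $\tilde\tau=|\tau-\psi(\zeta)|>0$ and, for all $h\in\mathcal H$,*

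$$
h=A_h(\zeta)\,\tilde\tau^{\alpha_h}\,U_h(m_1,\dots,m_J). \tag{7}
$$

*Here the monomials $m_i=a_i(\zeta)\tilde\tau^{e_i}$ are bounded on the band, the exponents are rational, and the coefficients are definable. The function $U_h$ is analytic and nonvanishing near the closure of the range of $(m_1,\dots,m_J)$.*

In particular, $U_h$, $1/U_h$ and $\nabla U_h$ are bounded on that range. It also follows that, in a definable family of functions $h(\zeta,\cdot)$, only finitely many orders at $0^+$ occur. Indeed, for each $\zeta$ some interval $(0,\tau_0)$ lies in a single band. There the order, when defined, is $\alpha_h$ if $\psi(\zeta)=0$, and $0$ otherwise.

### A.2 Proof of Lemma 1

At each leaf, $x$, $f(x)$ and $g$ are coordinates of the record, so they are $C^1$ along the curve. The identity $\frac{d}{dt}f(x)=\langle g,\dot x\rangle$ holds almost everywhere by Assumption 1, hence everywhere by continuity. For $l=0$ we obtain

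$$
\sum_{j=1}^{d+1}q_j\dot y_j=\frac1\Phi\Big(\frac{d}{dt}\big(f(x)-c\big)+\sum_{j=1}^dp_j(\dot y_j-\dot x_j)+\langle p-g,\dot x\rangle\Big).
$$

This is (6) with equality, because $\|p-g\|_1/\Phi\le\varepsilon^2$.

Now assume the lemma for $l-1$. In the first two cases of the definition, $q_l\dot y_l$ is either $q_l\dot u_l$ with $q_l\ge0$, or $q_l\dot v_l$ with $q_l<0$. It is nonpositive, and it vanishes if $\dot u=\dot v=0$. We may therefore remove it from the left side.

In the third case, combine the two relations with weights $\mu$ and $1-\mu$. The two subrecords share the coordinates $y_j$ with $j>l$. The terms of index $l$ add up to

$$\mu q_l^-\dot t^-+(1-\mu)q_l^+\dot t^+=-\mu q_l^-\dot\Delta .$$

Moved to the right side, this is the term of the new bracket entry. The new error $E$ is a convex combination of the two previous ones. ∎

### A.3 Proof of Lemma 2

For each shape, consider the triples $(\bar x,\eta,r)$ for which there is a record of that shape, with parameter $\eta$ and cube of radius $r$, that is misleading for $\bar x$. Select such a record definably in $(\bar x,\eta,r)$.

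For a value entry, put $\tilde h_k=f(x)-f(\bar x)$. For the other entries, put $\tilde h_k=h_k$. All these functions are $O(r)$. By A.1, there is $A\ge1$, independent of $(\bar x,\eta)$ and of the shape, such that their orders in $r$ lie in $[1,A]$ whenever they are defined.

Suppose that, for some $(\bar x,\eta)$, misleading records exist with arbitrarily small radii. Then for one shape they exist for all small $r$, and the selected records form a $C^1$ curve for small $r$. Let a dot denote $r\,d/dr$. Since $-2r\le u_j-\bar x_j\le0\le v_j-\bar x_j\le2r$, we have $\dot u\le0\le\dot v$ for small $r$. Similarly $\dot x\to0$ at each leaf. Lemma 1 gives

$$q_{d+1}\dot c\ge\sum_k\kappa_k\dot h_k+o(1).$$

For value entries, $\dot h_k=\dot{\tilde h}_k-\dot c$. By (W), the terms in $\dot c$ cancel, so that

$$
0\ge\sum_k\kappa_k\dot{\tilde h}_k+o(1). \tag{8}
$$

Each $\tilde h_k$ either vanishes for small $r$ or satisfies $\dot{\tilde h}_k=(\alpha_k+o(1))\tilde h_k$ with $\alpha_k\in[1,A]$. Because the record is misleading, the products $\kappa_k\tilde h_k$ of the leaf entries are nonnegative, and their sum is

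$$1-(f(\bar x)-c)|q_{d+1}|\ge\tfrac12 .$$

Those of the bracket entries are nonpositive, with sum at least $-d\eta$. Hence (8) implies $0\ge\frac12-Ad\eta+o(1)$, that is, $\eta\ge1/(2Ad)$.

Take $\eta_0=1/(3Ad)$. Let $\rho(\bar x)$ be the minimum of $1/(2G)$ and the infimum of the radii of records with parameter $\eta_0$ that are misleading for $\bar x$. This function is definable, and we have just shown that it is positive. A record with $\eta\le\eta_0$ remains a record when $\eta$ is replaced by $\eta_0$, which concludes the proof. ∎

### A.4 Proof of Lemma 3

The conclusion is preserved when $C$, $\mathcal N$, $\mathcal C_\pi$ or $\Sigma_\pi$ is enlarged, or when $\gamma$ is decreased. We may therefore treat the pieces of a finite definable partition separately, and always include $1$ in $\Sigma_\pi$.

We use induction on $n$. Let $\tau$ be the last variable and $\zeta$ the others. By the preparation theorem, we may assume that $X$ is a graph or a band over a base $B$.

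On a band, let $\mathcal M$ consist of the $m_i$ in (7) and of the monomials $A_h\tilde\tau^{\alpha_h}$ for the bounded functions $h\in\mathcal H$. All are bounded in absolute value by some $M\ge1$. By (7) and the product rule, assertions 2 and 3 follow if the ingredients of (7) are $C^1$ along the curve and

$$
\tilde\tau\text{ and each }A_h\text{ satisfy assertion 2},\qquad |\dot m|\le C\omega^\gamma\quad(m\in\mathcal M). \tag{9}
$$

For $m=a\tilde\tau^{e_m}\in\mathcal M$ with $a\ne0$ and $e_m\ne0$, put $\sigma_m=|a|^{-1/e_m}$. Then $|m|=(\tilde\tau/\sigma_m)^{e_m}\le M$. Considering the cases $|m|\le1$ and $|m|>1$ gives

$$
|m|\le M^2\min\{\tilde\tau/\sigma_m,\ \sigma_m/\tilde\tau\}^{|e_m|}. \tag{10}
$$

**The case $n=0$.** Here $\zeta=\pi$ and $\tau=t$. For a graph, put $\phi(\pi)$ in $\mathcal C_\pi$, and nothing remains to be proved. For a band, put $\chi=\psi(\pi)$ in $\mathcal C_\pi$ and the numbers $\sigma_m(\pi)$ in $\Sigma_\pi$. Keep $\pi$ fixed and move $t$ with velocity $t-\chi$. The coefficients are constant, $\dot{\tilde\tau}=\tilde\tau$, and $\dot m=e_mm$. Thus (10) implies (9), for any $\gamma>0$ not exceeding the nonzero $|e_m|$.

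**The case $n\ge1$, graph.** Apply the induction hypothesis on $B$ to $\phi$ and to the functions $h(\zeta,\phi(\zeta))$. Lift the resulting curve by $\phi$.

**The case $n\ge1$, band.** Partition $B$ so that the coefficient of each $m\in\mathcal M$ has constant sign, and discard the zero monomials. Let $\mathcal M'$ be the set of those with $e_m\ne0$. Partition further so that the ordering of the $\sigma_m$, $m\in\mathcal M'$, is constant, and put

$$R_{m,m'}=\min\{\sigma_m/\sigma_{m'},\ \sigma_{m'}/\sigma_m\}.$$

Apply the induction hypothesis on $B$ to the following family:

- $\psi$, the finite boundary functions $\phi_i$, the $A_h$ and the $\sigma_m$;
- the bounded functions $m\in\mathcal M\setminus\mathcal M'$ and $R_{m,m'}^{|e_m|/2}$, for $m,m'\in\mathcal M'$.

This gives a curve in $B$ through the projection of $P$, satisfying assertion 1.

If $\mathcal M'$ is empty, lift the curve by keeping $\tau-\psi$ constant. Otherwise choose $m_*\in\mathcal M'$ minimizing $|\log(\tilde\tau/\sigma_m)|$ at $P$, and lift the curve by keeping $(\tau-\psi)/\sigma_{m_*}$ constant. The lift is $C^1$. It stays in the band near $P$, because the boundary functions are continuous along the base curve.

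In the first case (9) is immediate. In the second, $\tilde\tau$ has the same logarithmic derivative as $\sigma_{m_*}$, so it satisfies assertion 2. It remains to bound $\dot m$ for $m\in\mathcal M'$. Write $R=R_{m,m_*}$. By the choice of $m_*$,

$$|\log R|\le2\,|\log(\tilde\tau/\sigma_m)|\quad\text{at }P,$$

so (10) gives $|m|\le M^2R^{|e_m|/2}$. Along the curve, $m$ is a constant multiple of $R^{\pm e_m}$. Therefore

$$
|\dot m|=|e_m|\,|m|\,\frac{|\dot R|}{R}\le2M^2\,\Big|\big(R^{|e_m|/2}\big)^{\textstyle\cdot}\Big|\le 2M^2C\omega^\gamma,
$$

by assertion 3 on the base. This proves (9). ∎

### A.5 Proof of Lemma 4

**Evaluations per round.** A bracket has length at most $2$, so each candidate contributes $O(s^3)$ grid points. By (W), there are at most $s(2s+1)^{(d+2)2^d}$ candidates. The binary search thus makes $O(\log s)$ evaluations.

**Elementary bounds.** By (2), every coordinate of an iterate is a coordinate of $x_0$ or of a target, so the iterates stay in $Q$. Hence $\|p_n\|_1\le G$ and $\|q\|\le G/\varepsilon$. An active bracket therefore has $\Delta>\varepsilon/(Gs)$. Each round at least halves $\Delta$, which settles any bounded range of $s$.

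From now on $s$ exceeds a constant independent of $Q$. In particular, active brackets have $\Delta>2\varepsilon^2$. Consider a round that turns an active bracket, with left end $t$ and length $\Delta$, into another active bracket, with left end $t'$ and length $\Delta'$. The new bracket has no grid point in its interior and is longer than $2\varepsilon^2$. By the construction of the grid,

$$
\Delta'\le s^{-2}|t'-\hat\chi|\qquad\text{for every candidate }\hat\chi\text{ of the round.} \tag{11}
$$

**Centers and scales.** Let $l$ be the level. For each shape, apply Lemma 3 to the set of $(l-1)$-records, with

$$\pi=(u,v,\varepsilon,\eta,y_{l+1},\dots,y_{d+1}),\qquad t=y_l,$$

and with $\xi$ the remaining coordinates. Let $\mathcal H$ consist of the $h_k$ and of the coordinates of the leaf points $x$. Take unions over the shapes.

The parameter $\pi$ does not change while the bracket is being shrunk. We thus have fixed sets $\mathcal C$ and $\Sigma$ of bounded size. Add to $\Sigma$ the number $1$ and all nonzero distances between points of $\mathcal C$. Write $\omega=\omega_\Sigma$, and assume $\gamma\le1$.

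For a record at $t\notin\mathcal C$, apply the equality case of Lemma 1 to the curve given by Lemma 3. Since $\|w\|_1\le1+d$, there are $\chi\in\mathcal C$ and a vector $\nu$ with entries in $\mathcal N$ such that

$$
\big|q_l\,(t-\chi)-\langle\nu,w\rangle\big|\le C\big(\omega(|t-\chi|)^\gamma+\varepsilon^2\big),\qquad |q_l|\,|t-\chi|\le C. \tag{12}
$$

Here $C\ge1$, $\gamma$ and $\mathcal N$ are independent of $\pi$. If $t\in\mathcal C$, take $\chi=t$. We assume that $s\ge4C$, and that the elements of $\mathcal N$ can be written with a common denominator and with numerators all bounded by $s$ in absolute value.

At the left end of an active bracket, $1/|q_l|<s\Delta$. For the two brackets above we therefore obtain $\chi,\chi'\in\mathcal C$ with

$$
|t-\chi|\le Cs\Delta,\qquad |t'-\chi'|\le Cs\Delta'. \tag{13}
$$

**Progress in one round.** Put $\Omega=\omega(\Delta)$. Since $1\in\Sigma$, we have $\Omega\ge\varepsilon^2$. We claim that

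$$
\Delta'\le\Omega^{\gamma/2}\Delta. \tag{14}
$$

The point $t$ is itself a candidate, so (11) gives $\Delta'\le s^{-2}\Delta$. This proves (14) when $\Omega>s^{-4}$.

Suppose that $\Omega\le s^{-4}$. We first find a candidate with

$$
|\hat\chi-\chi|\le2Cs\,\Omega^{\gamma/2}\Delta. \tag{15}
$$

If $|t-\chi|\le\Omega^{1/2}\Delta$, take $\hat\chi=t$. Otherwise (13) places $|t-\chi|/\Delta$ in $[\Omega^{1/2},\Omega^{-1/2}]$. Since $\omega(\lambda r)\le\max\{\lambda,1/\lambda\}\,\omega(r)$, we get $\omega(|t-\chi|)\le\Omega^{1/2}$. Then (12) gives (15) for the candidate $\hat\chi=t-\langle\nu,w\rangle/q_l$.

Next, (13) gives $|\chi-\chi'|\le3Cs\Delta<\Delta/\Omega$. Every element of $\Sigma$ is either at most $\Omega\Delta$ or at least $\Delta/\Omega$. As $|\chi-\chi'|\in\Sigma\cup\{0\}$, it follows that $|\chi-\chi'|\le\Omega\Delta$. Combining this with (11), (13) and (15),

$$
\Delta'\le s^{-2}\big(Cs\Delta'+3Cs\,\Omega^{\gamma/2}\Delta\big)\le\tfrac14\Delta'+\tfrac34\Omega^{\gamma/2}\Delta .
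$$

This proves (14).

**Counting the rounds.** Let $L_1,L_2,\dots$ be the values of $\log_2(1/\Delta)$ for the successive active brackets. They lie in $[-1,2s]$. The set $\Lambda=\{\log_2(1/\sigma):\sigma\in\Sigma\}$ has bounded size and contains $0$, so $\operatorname{dist}(L_i,\Lambda)\le2s$. By (14) and halving,

$$L_{i+1}\ge L_i+\max\big\{1,\ \tfrac\gamma2\operatorname{dist}(L_i,\Lambda)\big\}.$$

Fix $\lambda\in\Lambda$ and consider the $L_i$ whose nearest point in $\Lambda$ is $\lambda$. At most two are at distance less than $1$ from $\lambda$. For each integer $j\ge0$, at most $1+8/\gamma$ are at a distance in $[2^j,2^{j+1})$. Only $O(\log s)$ values of $j$ occur, so there are $O(\log s)$ rounds. ∎

### A.6 Proof of Theorem 1

**Cost.** We saw in A.5 that the iterates stay in $Q$. By Lemma 4, a search at any level makes $O(\log^2s)$ evaluations. There are $d+1$ levels, hence $O((\log s)^{2d+2})$ probes.

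Within a probe, each move brings at least one more coordinate to its target, where it then remains. A probe thus makes at most $d$ moves, and at most $d+1$ oracle calls. If $b=1$, it stops at the first iteration without a move. If $b<1$, the quantity $\|p-g\|_1\le2G$ contracts by the factor $1-b$ as long as the iterate does not move, so the probe takes $O(s)$ iterations.

**Accuracy.** Take $\rho$ and $\eta_0$ from Lemma 2, and let $s_0=1/\eta_0$. Suppose that every iterate satisfies $f(x_n)>f(\bar x)+\varepsilon$. Then every trial value counted as a hit exceeds $f(\bar x)$.

Since $f(x_0)-f(\bar x)\le2Gr\le1$, the value $f(x_0)-1$ is not a hit. The main loop therefore ends with an inactive bracket, whose right end satisfies $t^+>f(\bar x)$. The $d$-record at its left end $c=t^-$ satisfies

$$(f(\bar x)-c)\,|q_{d+1}|\le\Delta\,|q_{d+1}|\le\eta\le\tfrac12 .$$

Its leaf points are iterates, so their values exceed $f(\bar x)$. This record is misleading for $\bar x$, which contradicts Lemma 2. ∎

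## Appendix B. Global Convergence Rate and Lower Bounds

### B.1 Proof of Theorem 2

Let $f_*=\min f$ and $Z=\arg\min f$. By construction,

$$f(z_{k+1})\le f(\bar z_k)\le\min\{f(z_k),\ f(o_k)+1/k\}.$$

Every tail of $(o_k)$ is dense, so $f(\bar z_k)\downarrow f_*$. By coercivity, some cube $K$ contains the set $\{f\le f(z_2)\}$. Let $G$ and $\rho$ be associated with $K$ as in Section 4. Define

$$
R(z)=\inf\Big(\{1\}\cup\big\{\|z-\bar x\|:\ \bar x\in Z,\ \|z-\bar x\|<\rho(\bar x)^2\big\}\Big),
$$

$$
\Psi(\tau)=\sup\{R(z):\ z\in K,\ f(z)\le f_*+\tau\}.
$$

Any sequence in $K$ whose values tend to $f_*$ has a subsequence converging to some $\bar x\in Z$. Since $\rho(\bar x)>0$, the function $R$ tends to $0$ along this subsequence. Hence $\Psi(\tau)\to0$ as $\tau\to0^+$. As $\Psi$ is definable, there is $\beta\in(0,1]$ such that $\Psi(\tau)<\tau^{2\beta}$ for all small $\tau>0$.

Let $k$ be large, and let $\tau>0$ be small with $\tau\ge f(\bar z_k)-f_*$. There is $\bar x\in Z$ such that

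$$e:=\|\bar z_k-\bar x\|<\min\{\rho(\bar x)^2,\ \tau^{2\beta}\}\le\varepsilon_0 .$$

Let $j\le k+1$ be the largest index with $\varepsilon_j\ge e$.

- If $j\le k$, then $\varepsilon_j^2=\varepsilon_{j+1}<e$, so $\varepsilon_j<\min\{\rho(\bar x),\tau^\beta\}$. The $j$-th cube contains $\bar x$, and Theorem 1 gives $f(z_{k,j})\le f_*+\varepsilon_k$.
- If $j=k+1$, then $f(z_{k,j})\le f(\bar z_k)\le f_*+G\varepsilon_k^2\le f_*+\varepsilon_k$.

In both cases, the index selected in step 3 is at least $j$. Therefore

$$
f(z_{k+1})\le f_*+2\varepsilon_k,\qquad \|z_{k+1}-\bar z_k\|\le\max\{\tau^\beta,\ \varepsilon_{k+1}\}. \tag{16}
$$

For large $k$, the first inequality gives $f(z_k)-f_*\le2\varepsilon_{k-1}<1/k$. Hence $\bar z_k=z_k$, and we may take $\tau=2\varepsilon_{k-1}$ in (16). Summing the second inequality, we find that $z_k$ converges to some $x_*\in Z$, with $\|z_k-x_*\|=O(2^{-\beta2^{k-1}})$.

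Stage $k$ consists of $k+2$ runs with $\log s=O(k)$. By Theorem 1, the stages up to $k$ use $O(k^{2d+4})$ oracle calls. Thus $\hat z_n=z_k$ for some $k\ge c'n^{1/(2d+4)}$, with $c'>0$. The bound follows. ∎

### B.2 Proof of Proposition 1

Let $e_n=2^{-A4^n}$, with $A$ so large that $\sum_n96\cdot6^ne_n^{1/3}\le\frac12$ and $12\sum_{k>n}e_k\le e_n$ for all $n$. Start from $f_0(x)=x^2/2$, and let $m_n$ denote the minimizer of $f_n$. When the method makes its query $x_n$, set

$$
P_n(x)=\sin(x-m_n)\prod_{i<n}\frac{(x-x_i)^2}{1+(x-x_i)^2},\qquad f_{n+1}=f_n+\lambda_nP_n,
$$

and answer according to $f_{n+1}$. Here $\lambda_n=0$ if $|m_n-x_n|\ge2e_n$, and $\lambda_n=6e_n/P_n'(m_n)$ otherwise. Since $P_n$ and $P_n'$ vanish at the earlier queries, all previous answers remain valid. On the strip $|\operatorname{Im}x|\le\frac12$ we have $|P_n|\le2\cdot3^n$. Cauchy's estimate gives $|P_n''|\le16\cdot3^n$ on $\mathbb R$.

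We show by induction that $|m_n-x_i|\ge e_i$ for $i<n$. If this holds up to rank $n$, then

$$P_n'(m_n)\ge\prod_{i<n}\frac{e_i^2}{2}\ge2^{-n}e_n^{2/3},\qquad\text{so}\qquad 0\le\lambda_n\le6\cdot2^ne_n^{1/3}.$$

By the choice of $A$, it follows that $\frac12\le f_{n+1}''\le\frac32$. If $\lambda_n\ne0$, then $f_{n+1}'(m_n)=6e_n$, so $4e_n\le|m_{n+1}-m_n|\le12e_n$. In both cases, $|m_{n+1}-x_n|\ge2e_n$ and $|m_{n+1}-m_n|\le12e_n$. Hence, for $i\le n$,

$$|m_{n+1}-x_i|\ge2e_i-12\sum_{k>i}e_k\ge e_i ,$$

which completes the induction.

The series $\sum_n\lambda_nP_n$ converges uniformly on the strip. Thus $f=\lim f_n$ is analytic, satisfies $\frac12\le f''\le\frac32$, and agrees with all the answers. Its minimizer $x_*=\lim m_n$ satisfies $|x_*-x_i|\ge e_i$ for all $i$. ∎

### B.3 Proof of Proposition 2

Put $\lambda=4ma_{\sup}x_0^{2m-2}$. For small $x_0$, we have $\lambda\le\frac12$ and $2(1-b)(1-\lambda)^{1-2m}+b\le2$.

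We claim that $0<x_n\le x_0$ and $0\le p_{n+1}\le2f'(x_n)$ for all $n$. This holds for $n=0$. If it holds at rank $n$, then

$$
x_n\ge x_{n+1}\ge x_n\big(1-4ma_{\sup}x_n^{2m-2}\big)\ge(1-\lambda)x_n, \tag{17}
$$

and therefore

$$0\le p_{n+2}\le2(1-b)f'(x_n)+bf'(x_{n+1})\le2f'(x_{n+1}).$$

This proves the claim. By (17), $x_{n+1}^{2-2m}\le x_n^{2-2m}+C$, with $C$ depending only on $m$ and $a_{\sup}$. Hence $f(x_n)\ge c\,n^{-m/(m-1)}$, and $m/(m-1)=1/(1-2\theta)$. ∎
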